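# Undecidability of Tube-based Time-constrained Robot Navigation Between Two Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether controller synthesis for robot navigation under Metric Interval Temporal Logic (MITL), interpreted over timed runs, can be made complete. The answer is negative already for a disturbed point mass with bounded thrust, in any dimension. Fix such a robot with rational data, and two Regions of Interest (RoI) at rational distance with room for a run-up. Then no algorithm separates the formulas that a linear tube controller satisfies under all disturbances from those that no input satisfies under a known constant wind. Solvability by an arbitrary causal controller is even $\Sigma^1_1$-hard. Nevertheless, the infimal thrust that a formula requires of this robot can be computed to any accuracy when it is finite, and every larger thrust suffices for a tube controller. For an undisturbed speed-limited robot without inertia, the problem is decidable for two RoI at rational distance and undecidable for three explicit discs.

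## 1 Introduction

*Time-constrained navigation* requires a robot to visit Regions of Interest (RoI) according to a timed specification. A standard language for such tasks is *Metric Interval Temporal Logic (MITL)*, which excludes exact time constraints in order to be decidable [2]. Nikou and Dimarogonas [1] treat uncertain second-order robots among ball-shaped RoI. A linear feedback keeps the robot in a tube around a nominal trajectory. The resulting travel times become the weights of a Weighted Transition System (WTS), which is searched for a run that satisfies the formula. A related construction appears in [3].

An unsuccessful search does not show that the task is impossible, because the WTS contains only selected motions. We ask whether a better abstraction, or any other algorithm, can remove this defect. In particular, *can one decide whether a tube controller exists?*

For discrete-time systems and untimed tasks, Liu [4] constructs abstractions that are complete up to small perturbations. On the negative side, reachability is undecidable for timed automata with additive constraints [5] or irrational constants [6]. It is undecidable with strict guards alone for rectangular automata [7] and for parametric timed automata [8]. Reach-avoid planning is undecidable for constant-rate multi-mode systems [9]. In all these negative results, the simulated machine is built into the automaton, or into the modes and obstacles. Here the robot and the workspace are fixed, and the only input is a formula of a decidable logic.

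The contribution is threefold. All data are rational, and MITL is interpreted over timed runs.

- For a disturbed point mass and two RoI at rational distance with room for a run-up, the existence of a tube controller is $\Sigma^0_1$-complete. The existence of any causal controller is $\Sigma^1_1$-hard. No computable abstraction is both sound and complete for tube controllers, and the required gain has no computable bound (Theorem 2 and Corollary 1).
- For a point mass among disjoint RoI in a convex polytope, every formula has a thrust threshold, which is computable when finite. A tube controller succeeds above it, and no causal controller succeeds below it. Neither the RoI nor the deadlines are relaxed (Theorem 1).
- For an undisturbed speed-limited robot, the problem is decidable on a line and for two RoI at rational distance. It is undecidable for three explicit discs (Theorem 3).

The mechanism is that the durations $\delta,\delta'$ of the two legs of a round trip satisfy $\delta\delta'\ge\text{const}$. Near a point of this hyperbola, the inequality compares the delay of one visit with an average of the delays of two others. MITL can compare delays, so a robot that merely shuttles between two RoI can be made to compute. Simulating counters with strict inequalities is an idea from [7, 8], and the lattice in Theorem 1 is in the spirit of kinodynamic planning [10].

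Section 2 collects background, and Section 3 states the problem. Section 4 contains the results and proofs. Section 5 gives an example, and Section 6 concludes.

## 2 Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\mathcal B(y,p)$ is the closed ball with center $y$ and radius $p$.

**Definition 1.** A *timed run* over $\{1,\dots,\mathfrak m\}$ is a sequence $(r_l,\tau_l)_{l\ge0}$ with $r_l\in\{1,\dots,\mathfrak m\}$, $0=\tau_0<\tau_1<\cdots$ and $\tau_l\to\infty$. Its terms are called *stamps*.

MITL formulas are evaluated at stamps. At stamp $l$:

- the proposition $\sigma_m$ holds if $r_l=m$;
- $\bigcirc_I\varphi$ holds if $\tau_{l+1}-\tau_l\in I$ and $\varphi$ holds at $l+1$;
- $\varphi\,\mathcal U_I\,\psi$ holds if $\psi$ holds at some $l'\ge l$ with $\tau_{l'}-\tau_l\in I$, and $\varphi$ holds at $l,\dots,l'-1$.

The intervals $I$ are closed, have positive length, and have rational or infinite endpoints. An omitted interval is $[0,\infty)$. Boolean operators, $\Diamond_I$ and $\square_I$ have their usual meaning. A run satisfies $\varphi$ if $\varphi$ holds at stamp $0$.

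**Proposition 1** ([2, 11]; see [12] for this semantics). It is decidable whether a Timed Büchi Automaton (TBA) with rational constants accepts a timed run that satisfies a given MITL formula.

The TBA may have silent transitions: the automaton of the formula idles during them in the product.

A *two-counter machine* $\mathcal M$ has finitely many states, among them an initial state $q_0$ and a target $q_*$. A transition from $q$ to $q'$ requires each counter $i\in\{1,2\}$ to pass a specified test, "zero" or "positive". It then adds $\iota_i\in\{-1,0,1\}$ to that counter, with $\iota_i\ge0$ after a zero test. Computations start in $q_0$ with zero counters. We call $\mathcal M$ *halting* if some computation reaches $q_*$, and *recurrent* if some computation visits $q_*$ infinitely often.

**Proposition 2** ([13, 14]). The set of halting machines is $\Sigma^0_1$-complete. The set of recurrent machines is $\Sigma^1_1$-hard.

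## 3 Problem Formulation

### 3.1 System Model

Consider the point mass in $\mathbb R^n$, $n\ge1$:

$$\dot\chi=v,\qquad \dot v=u+d,\qquad \|u\|\le\widetilde u,\quad \|d\|\le\widetilde d, \tag{1}$$

where $0<\widetilde d<\widetilde u$. This is the model of [1] with $f(\chi,v,u)=u$ and no speed limit. Its *net thrust* is $a:=\widetilde u-\widetilde d$.

The robot occupies the ball $\mathcal B(\chi,\mathfrak r)$, $\mathfrak r>0$, and it lies in the workspace exactly when $\chi\in\mathcal X$. The RoI are the balls $\mathcal B(y_m,p_m)$ with $p_m>\mathfrak r$, $m=1,\dots,\mathfrak m$. Define

$$\mathcal C_m:=\mathcal B(y_m,p_m-\mathfrak r),\qquad \mathcal O_m:=\mathcal B(y_m,p_m+\mathfrak r).$$

The robot is inside RoI $m$ when $\chi\in\mathcal C_m$, and it touches RoI $m$ when $\chi\in\mathcal O_m$. It starts at rest at $y_1$.

**Assumption 1.** $\mathcal X$ is a compact convex polytope. The balls $\mathcal O_m$ are pairwise disjoint and lie in its interior. All data are rational.

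**Assumption 2.** There are at least two RoI, and the distance $\ell$ between $\mathcal C_1$ and $\mathcal C_2$ is rational. Identify the line through $y_1,y_2$ isometrically with $\mathbb R$ so that $0\in\mathcal C_1$ and $\ell\in\mathcal C_2$. The segment $[-\ell,\ell]$ lies in the interior of $\mathcal X$ and meets no $\mathcal O_m$ with $m\ge3$.

Assumption 1 holds throughout. Assumption 2, which provides room for a run-up, is used only in Section 4.3.

### 3.2 Objectives

**Definition 2.** A timed run *imposes* the following sets at time $t$:

1. $\mathcal X$, for every $t\ge0$;
2. $\mathcal C_{r_l}$, if $t=\tau_l$;
3. $\mathbb R^n\setminus\mathcal O_m$, if $t\in[\tau_l,\tau_{l+1}]$ and $m\notin\{r_l,r_{l+1}\}$.

A trajectory *follows* the run if $\chi(t)\in\mathcal Z$ for every $t$ and every set $\mathcal Z$ imposed at $t$. It follows the run *with clearance* $\nu$ if $\mathcal B(\chi(t),\nu)\subseteq\mathcal Z$ instead, and *up to* $\nu$ if $\operatorname{dist}(\chi(t),\mathcal Z)\le\nu$ instead. It *satisfies* $\varphi$ if it follows some run that satisfies $\varphi$.

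A *$b$-trajectory* is a curve with Lipschitz derivative that starts at rest at $y_1$ and has $\|\ddot\chi\|\le b$ almost everywhere.

**Definition 3.** A *causal controller* maps measurable disturbances to admissible measurable inputs, so that $u|_{[0,t)}$ depends only on $d|_{[0,t)}$. A formula is *solvable* if some causal controller makes (1) satisfy it for every disturbance.

**Definition 4.** A *tube solution* of $\varphi$ with radius $\nu\in(0,a/2)$ is an $(a-2\nu)$-trajectory $\overline\chi$ that follows, with clearance $\nu$, a run satisfying $\varphi$. Its control law is

$$u=\ddot{\overline\chi}-k(\chi-\overline\chi)-k(v-\dot{\overline\chi}),\qquad k:=2+\widetilde d/\nu. \tag{2}$$

**Remark 1.** The feedback in (2) and the requirements in Definition 2 follow [1]. There, the nominal input comes from a particular predictive controller, and the duration of a trip is determined by its two RoI. We drop these two restrictions, since our question concerns all possible abstractions.

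### 3.3 Problem Statement

**Problem 1.** Fix the robot and the workspace. Given an MITL formula, decide whether it has a tube solution, and whether it is solvable.

## 4 Main Results

We take the following steps.

1. We relate Problem 1 to a computable thrust threshold (Section 4.1).
2. We encode counter machines in the delays of a periodic timetable (Section 4.2).
3. We show that the dynamics (1) enforce the inequalities on which the encoding relies (Section 4.3).
4. We determine what changes without inertia (Section 4.4).

### 4.1 Feedback Control Design and the Thrust Threshold

**Lemma 1.** *For a tube solution of $\varphi$, the law (2) is admissible and makes (1) satisfy $\varphi$ for every disturbance.*

*Proof.* As in [1], put $e=\chi-\overline\chi$ and $\zeta=e+\dot e$. Then

$$\dot e=-e+\zeta,\qquad \dot\zeta=-(k-1)\zeta-e+d,\qquad e(0)=\zeta(0)=0.$$

Let $P$ be the maximum of $\|\zeta\|$ on $[0,t]$. Variation of constants gives $\|e\|\le P$ on $[0,t]$, and then $P\le(P+\widetilde d)/(k-1)$. Hence $P\le\nu$. Therefore $\|e\|\le\nu$ and $\|u\|\le a-2\nu+k\nu=\widetilde u$. ∎

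Let $D$ be the diameter of $\mathcal X$. A $b$-trajectory with velocity $v$ advances at least $\|v\|^2/(2b)$ further in the direction of $v$. If it stays in $\mathcal X$, then

$$\|\dot\chi\|\le\sqrt{2bD}. \tag{3}$$

The next lemma converts spare thrust into clearance without moving any stamp.

**Lemma 2.** *From rationals $0<b<b'$ one can compute a rational $\nu>0$ with the following property. If a $b$-trajectory stays in $\mathcal X$ and follows a run up to $\nu$, then some $b'$-trajectory follows the same run with clearance $\nu$.*

*Proof.* Fix $\omega>0$ so that the closed $\omega$-neighborhoods of the sets $\mathcal C_m$, $\partial\mathcal O_m$ and $\partial\mathcal X$ are pairwise disjoint. Fix a smooth, compactly supported vector field $E(z)$ that equals $y_m-z$, $z-y_m$ and $y_1-z$ on these neighborhoods, respectively. Put

$$\rho=\min_m(p_m-\mathfrak r),\qquad \Phi(z)=z+\varepsilon E(z),\qquad \nu=\varepsilon\rho/4.$$

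Choose a rational $\varepsilon\in(0,1)$ such that

$$\varepsilon\|E\|_\infty+\nu<\omega,\qquad \varepsilon\big(b\|E'\|_\infty+2bD\|E''\|_\infty\big)\le b'-b.$$

By (3), the chain rule and $\Phi(y_1)=y_1$, the curve $\Phi\circ\chi$ is a $b'$-trajectory.

It remains to show that $\operatorname{dist}(z,\mathcal Z)\le\nu$ implies $\mathcal B(\Phi(z),\nu)\subseteq\mathcal Z$. If $\operatorname{dist}(z,\partial\mathcal Z)\ge\omega$, this follows from the first condition on $\varepsilon$. Otherwise there are three cases.

- If $\mathcal Z=\mathcal C_m$ has radius $R$, then $\|\Phi(z)-y_m\|\le(1-\varepsilon)(R+\nu)\le R-3\nu$.
- If $\mathcal Z=\mathbb R^n\setminus\mathcal O_m$ and $\mathcal O_m$ has radius $R$, then $\|\Phi(z)-y_m\|\ge(1+\varepsilon)(R-\nu)\ge R+2\nu$.
- If $\mathcal Z=\mathcal X$, then $\mathcal B(\Phi(z),\nu)\subseteq(1-\varepsilon)\mathcal X+\varepsilon\mathcal B(y_1,\rho/2)\subseteq\mathcal X$. ∎

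Define the *thrust threshold*

$$a^*(\varphi):=\inf\{b>0:\text{some $b$-trajectory satisfies }\varphi\}\in[0,\infty].$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *A formula $\varphi$ has a tube solution if and only if $a^*(\varphi)<a$.*
2. *If $\varphi$ is solvable, then $a^*(\varphi)\le a$.*
3. *There is an algorithm that terminates on every formula $\varphi$ and all rationals $0<b<b''$. It answers "yes" if $a^*(\varphi)<b$ and "no" if $a^*(\varphi)>b''$. In particular, a finite threshold can be computed to any accuracy.*

*Proof.* **Part 1.** A tube solution gives $a^*\le a-2\nu$. Conversely, if $a^*<a$, Lemma 2 gives a $b'$-trajectory with $b'<a$ that follows a satisfying run with positive clearance. It is a tube solution for every sufficiently small radius.

**Part 2.** Fix a successful causal controller. Let $\lambda=\widetilde d/\widetilde u$ and $h>0$, and set $u=0$ and $\chi=y_1$ for negative times. By causality, the rule $d(t)=-\lambda u(t-h)$ defines an admissible disturbance on successive intervals of length $h$. The resulting trajectory $\chi$ follows a run that satisfies $\varphi$. Put

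$$\widehat\chi(t)=(1-\lambda)\sum_{j\ge0}\lambda^j\chi(t-jh).$$

The sum of the accelerations telescopes to $\ddot{\widehat\chi}(t)=(1-\lambda)u(t)$, so $\widehat\chi$ is an $a$-trajectory. It stays in $\mathcal X$ by convexity. Moreover, (3) gives

$$\|\widehat\chi(t)-\chi(t)\|\le\frac{\lambda h}{1-\lambda}\sqrt{2(\widetilde u+\widetilde d)D}.$$

Given a rational $b'>a$, choose $h$ so small that Lemma 2 applies to $\widehat\chi$. This gives $a^*\le b'$.

**Part 3.** Let $b'=(b+b'')/2$, and take $\nu$ from Lemma 2. Choose a rational $h>0$ with $2nh\le b''-b'$ and $h\sqrt{2b'D}+nh^3\le\nu/4$. Say that a sequence $z_{-1}=z_0=y_1,z_1,z_2,\dots$ in the lattice $y_1+h^3\mathbb Z^n$ *certifies* a run if, for all $j\ge0$,

$$\|z_{j+1}-z_j\|\le\nu/4,\qquad \|z_{j+1}-2z_j+z_{j-1}\|\le b''h^2,$$

and $\mathcal B(z_j,\nu/2)$ lies in every set imposed during $[jh,(j+1)h)$.

Every run followed by a $b$-trajectory is certified. Indeed, sample the trajectory of Lemma 2 at the times $jh$ and round to the lattice. Each rounding error is at most $nh^3/2$, so all three conditions hold by the choice of $h$.

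Conversely, given a certificate, define for $0\le t\le1$

$$\chi((j+t)h)=z_j+\tfrac{t^2}{2}(z_{j+1}-z_j)-\tfrac{(1-t)^2}{2}(z_j-z_{j-1}).$$

This is a $b''$-trajectory that stays within $\nu/4$ of $z_j$ on $[jh,(j+1)h]$. Hence it follows the run.

The certified runs are accepted by a computable TBA. A location stores $z_{j-1},z_j\in\mathcal X$, the last RoI, and a guess of the next RoI. A clock triggers a silent update of the lattice points every $h$ time units, before any simultaneous stamp. Proposition 1, applied to this TBA, gives the algorithm. ∎

### 4.2 Encoding Computations in Delays

A tube solution has spare thrust, so we cannot use the thrust limit to force equalities. We therefore first simulate $\mathcal M$ by strict homogeneous inequalities.

Let $Y=(w,\epsilon,c_1,c_2,(f_q)_q)$ consist of a unit, a tolerance, two counters, and one flag per state. Let $\mathrm{At}_q(Y)$ state that $\epsilon>0$, that $f_q>0$, and that all other flags are negative. Let $\mathrm{Init}(Y)$ be the conjunction of

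$$\mathrm{At}_{q_0}(Y),\qquad 20\epsilon<w,\qquad |c_1|<\epsilon,\qquad |c_2|<\epsilon.$$

Let $\mathrm{Step}(Y,Y')$ state that, for some transition from $q$ to $q'$ and for $i=1,2$,

$$\mathrm{At}_q(Y),\quad \mathrm{At}_{q'}(Y'),\quad 2\epsilon'<\epsilon,\quad |w'-w|<\epsilon,\quad |c_i'-c_i-\iota_iw|<\epsilon,$$

together with $2c_i<w$ for a zero test and $2c_i>w$ for a positive test.

**Lemma 3.** *Suppose that a finite or infinite sequence satisfies $\mathrm{Init}(Y_0)$ and all $\mathrm{Step}(Y_j,Y_{j+1})$. Then the states indicated by its flags are the successive states of a computation.*

*Proof.* Choose a witnessing transition for each step, and consider a prefix $Y_0,\dots,Y_K$. Since the tolerances at least halve at each step, $|w_j-w_K|<2\epsilon_j$. In particular, $w_K>18\epsilon_0$.

Fix one counter. Write $c_j$ for its coordinate in $Y_j$, and $\widehat c_j$ for the sum of its first $j$ increments. The quantity $|c_j-\widehat c_jw_K|$ is initially less than $\epsilon_0$, and it grows by less than $3\epsilon_j$ at step $j$. It therefore stays below $7\epsilon_0$, and

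$$|(2c_j-w_j)-(2\widehat c_j-1)w_K|<16\epsilon_0<w_K.$$

Thus $2c_j-w_j$ has the sign of the odd integer $2\widehat c_j-1$. By induction, $\widehat c_j\ge0$ and every test is correct. ∎

Conversely, any computation gives a solution. Use $w_j=1$, $\epsilon_j=3^{-j}/21$, the exact counter values, and flags $\pm1$. Every inequality needed at step $j$ then holds with margin at least $3^{-j}/63$, and $\|Y_j\|_\infty\le j+1$.

Next we replace arithmetic by averaging. Fix $\theta\in(0,1)$ and put $M(A,B)=(1-\theta)A+\theta B$. A *triple* $(x_0,x_1,x_2)$ is marked either *forward* or *backward*. Its *slack* is

$$s=\begin{cases}(x_1-x_0)+\theta(x_2-x_1)=M(x_1,x_2)-x_0&\text{(forward)},\\ \theta(x_1-x_0)+(x_2-x_1)=x_2-M(x_1,x_0)&\text{(backward)}.\end{cases} \tag{4}$$

We call the arguments of $M$ the *inputs* of the triple, and the remaining entry its *output*. A *frame* is a vector of $g$ marked triples.

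**Lemma 4.** *From $\mathcal M$ one can compute $g$, a marking, and conditions $I(x)$, $S(x,x')$, $F(x)$ on frames with the properties below. The conditions are built with $\wedge$ and $\vee$ from strict comparisons of two coordinates.*

*(a) Let $x^0,x^1,\dots$ be a finite or infinite sequence with $I(x^0)$ and all $S(x^j,x^{j+1})$, whose slacks are at least $s_0\ge0$. Then there is a computation of the same length that is in $q_*$ whenever $F(x^j)$ holds. For each such $j$,*

$$s_0<8^{-j}\max_{i,i'}|x^0_i-x^0_{i'}|.$$

*(b) There are $c,C>0$ such that every computation gives a sequence of the same length with $I(x^0)$, all $S(x^j,x^{j+1})$, and $F(x^j)$ at each visit to $q_*$. The slacks of $x^j$ are at least $c\,12^{-j}$, and $\|x^j\|_\infty\le C(j+1)4^{-j}$.*

*Proof.* **Construction.** Put $Z_j=4^{-j}Y_j$. By homogeneity, the conditions to be expressed are $\mathrm{Init}(Z)$, $\mathrm{Step}(Z,4Z')$ and $\mathrm{At}_{q_*}(Z)$. We transform them into $I$, $S$ and $F$. Each occurrence of an inequality receives its own auxiliary variables, which belong to the earlier frame when two frames are involved.

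Write each coordinate of $Z$ as the difference of two variables, and expand the absolute values. Every inequality then has the form

$$A_1+\dots+A_p<B_1+\dots+B_p,$$

where variables may repeat. If $p=1$, add the same variable to both sides. If $p>2$, introduce a variable $P$ and replace the inequality by

$$A_1+A_2<B_1+P,\qquad P+A_3+\dots+A_p<B_2+\dots+B_p.$$

The two margins add up to the original margin. A suitable linear function of the other variables, used for $P$, makes them equal. After repetition, all inequalities have $p=2$.

For the inequality $A_1+A_2<B_1+B_2$, put $W=A_1$ and

$$T(A,B):=M\big(M(W,A),M(B,W)\big)=\theta(1-\theta)(A+B)+\big(\theta^2+(1-\theta)^2\big)W.$$

The inequality is equivalent to $T(A_1,A_2)<T(B_1,B_2)$. Replace it by the following requirements.

- Each of the three occurrences of $M$ on the left receives a new backward triple. Its inputs must be greater than the corresponding arguments, where an inner $M$ is represented by the output of its triple.
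- Each occurrence of $M$ on the right receives a new forward triple. Its inputs must be smaller than the corresponding arguments.
- The outer output on the left must be smaller than the outer output on the right.

Finally, make each variable that belongs to no triple the output of a new forward triple with unused inputs.

**Proof of (a).** Since $M$ is increasing in both arguments, the three requirements imply $T(A_1,A_2)+s_0<T(B_1,B_2)$. Hence an original inequality holds with margin greater than $s_0$ whenever its replacement holds. Lemma 3 applies to $Y_j=4^jZ_j$.

If $F(x^j)$ holds, the tolerance coordinate of $Z_j$ exceeds $s_0$. It is also at most $8^{-j}$ times the tolerance coordinate of $Z_0$, which is a difference of two coordinates of $x^0$.

**Proof of (b).** Use the solution given after Lemma 3, and write each coordinate $z$ of $Z_j$ as $z-0$. In the last frame of a finite computation, treat the missing next vector as zero. Choose each $P$ to split its margin equally. The required inequalities with $p=2$ then have margin at least $c'12^{-j}$, for some constant $c'>0$.

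Let $\gamma=\theta(1-\theta)c'12^{-j}/9$. In each backward triple, put the inputs $\gamma$ above their arguments, and the output $\gamma$ above $M$ of the inputs. In the forward triples use $-\gamma$ instead. Put unused inputs $\gamma$ above their output.

Every slack now equals $\gamma$. The outer outputs are $T(A_1,A_2)+4\gamma$ and $T(B_1,B_2)-4\gamma$, so all required comparisons hold. All values are $O((j+1)4^{-j})$. ∎

We now store frames in a timed run. Fix positive rationals $\alpha,\beta$ and $G>\alpha+\beta$. The *timetable* prescribes a RoI $\overline r_l$ for each stamp and a gap $h_l$ to the next stamp, with period $N=4g+2$.

- A period starts with two *rest stamps*, in RoI 1 and RoI 2.
- It continues with three stamps for each of the $g$ triples, each such group being followed by a rest stamp in RoI 2. The RoI of the triples are specified later.
- The two gaps inside a forward triple are $(\alpha,\beta)$, and those inside a backward triple are $(\beta,\alpha)$.
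- The first gap is $h_0=2G$, and all remaining gaps are $G$.

The *delay* of stamp $l$ is $\tau_l-(h_0+\dots+h_{l-1})$. The delays of the triples in period $j$ form the frame $x^j$.

Put $\mu=\min\{\alpha,\beta\}$, $\eta=\mu/(5N)$ and $\psi_i=\bigcirc_{[h_i-\eta,h_i+\eta]}\top$. Define

$$\mathrm{Patrol}:=\psi_0\wedge\square\Big(\psi_0\to\bigwedge_{i=0}^{N}\bigcirc^i(\sigma_{\overline r_i}\wedge\psi_i)\Big).$$

By induction on periods, this holds exactly when $r_l=\overline r_l$ and $|\tau_{l+1}-\tau_l-h_l|\le\eta$ for all $l$. On such a run, $\psi_0$ holds exactly at the multiples of $N$.

Count stamps from the start of any period of such a run. Let $0\le i<i'<2N$ and $\Delta=h_i+\dots+h_{i'-1}$. The accumulated error over $2N$ gaps is at most $2\mu/5$. Thus $i'$ is the unique stamp within $\mu/2$ of the time $\tau_i+\Delta$. Consequently, the formulas

$$\bigcirc^i\neg\Diamond_{[\Delta,\Delta+\mu/2]}\top\qquad\text{and}\qquad\bigcirc^i\neg\Diamond_{[\Delta-\mu/2,\Delta]}\top$$

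state that the delay of $i'$ is smaller, respectively greater, than the delay of $i$. Substituting them in $I,S,F$ gives MITL formulas $\widehat I,\widehat S,\widehat F$. Define

$$\varphi^{\rm halt}_{\mathcal M}:=\mathrm{Patrol}\wedge\widehat I\wedge\big((\psi_0\to\widehat S)\ \mathcal U\ (\psi_0\wedge\widehat F)\big),$$

$$\varphi^{\rm rec}_{\mathcal M}:=\mathrm{Patrol}\wedge\widehat I\wedge\square(\psi_0\to\widehat S)\wedge\square\Diamond(\psi_0\wedge\widehat F).$$

**Lemma 5.** *(a) If a run with all slacks at least $s_0\ge0$ satisfies $\varphi^{\rm halt}_{\mathcal M}$, then $\mathcal M$ reaches $q_*$ in some number $K$ of steps with $s_0<8^{-K}\mu$. If such a run satisfies $\varphi^{\rm rec}_{\mathcal M}$, then $\mathcal M$ is recurrent.*

*(b) Let $\varepsilon>0$. If $\mathcal M$ is halting, respectively recurrent, then $\varphi^{\rm halt}_{\mathcal M}$, respectively $\varphi^{\rm rec}_{\mathcal M}$, is satisfied by a run in which the rest stamps have zero delay and every triple $x$ satisfies*

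$$s>0,\qquad \|x\|_\infty\le\varepsilon,\qquad \|x\|_\infty^2\le\varepsilon s. \tag{5}$$

*In the halting case, the triples take only finitely many values.*

*Proof.* Part (a) follows from Lemma 4(a), since delays within a period differ by at most $N\eta<\mu$.

For (b), take the frames of Lemma 4(b). In the halting case, repeat the last frame forever. Multiply all frames by a small $\lambda>0$, which preserves all comparisons. For a triple of the $j$-th frame of the computation,

$$\|x\|_\infty^2/s\le\lambda\,(C^2/c)\,(j+1)^2(3/4)^j.$$

Both this ratio and the delays tend to zero with $\lambda$, uniformly in $j$. Hence (5) and Patrol hold for small $\lambda$. ∎

### 4.3 Undecidability of Controller Synthesis

The formulas above contain no requirement on the slacks. That requirement is supplied by inertia.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. From a two-counter machine $\mathcal M$ one can compute MITL formulas $\varphi^{\rm halt}_{\mathcal M}$ and $\varphi^{\rm rec}_{\mathcal M}$, whose satisfying runs alternate between RoI 1 and 2, such that:*

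1. *If $\mathcal M$ is not halting, then no admissible input achieves $\varphi^{\rm halt}_{\mathcal M}$ under the constant wind $d\equiv\widetilde d\,(y_2-y_1)/\|y_2-y_1\|$.*
2. *If $\mathcal M$ is halting, then $\varphi^{\rm halt}_{\mathcal M}$ has a tube solution. If the shortest halting computation has $K$ steps, then*
$$(1-8^{-K})\,a\le a^*(\varphi^{\rm halt}_{\mathcal M})<a.$$
3. *The formula $\varphi^{\rm rec}_{\mathcal M}$ is solvable if and only if $\mathcal M$ is recurrent.*

*Proof.* **Choice of the timetable.** By Assumptions 1 and 2, the line through $y_1,y_2$ contains a compact segment $\Gamma$ with the following properties. It lies in the interior of $\mathcal X$, it misses every $\mathcal O_m$ with $m\ge3$, and its relative interior contains $y_1$, $y_2$ and $[-\ell,\ell]$.

Choose positive rationals $\alpha<\beta$ with

$$\alpha\beta=2\ell/a.$$

As $\alpha$ increases to $\sqrt{2\ell/a}$, the number $H:=a(\alpha+\beta)^2/8$ tends to $\ell$. We may therefore assume that $[-H,H]$ lies in the relative interior of $\Gamma$.

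Let $G_0$ be enough time for any rest-to-rest motion in $\Gamma$ with acceleration at most $a/2$. Take a rational $G>G_0+\alpha+\beta+3$, and put $\theta=\alpha/\beta$. Assign the RoI $(1,2,1)$ to every triple.

Let $\delta,\delta'$ be the actual gaps inside a triple. Equation (4) gives $s=\delta+\theta\delta'-2\alpha$ for a forward triple and $s=\theta\delta+\delta'-2\alpha$ for a backward triple. In both cases,

$$s\ge2\sqrt{\theta\delta\delta'}-2\alpha,\qquad \delta\delta'-\alpha\beta=\beta s+(x_1-x_0)(x_2-x_1). \tag{6}$$

**From trajectories to computations.** Let $y(t)$ be the orthogonal projection of $\chi(t)$ on the line. Suppose that $\ddot y\ge-b$ with $0<b\le a$, and that $\chi$ follows a run satisfying Patrol. At the times $t_0<t_1<t_2$ of a triple,

$$y(t_0)\le0,\qquad y(t_1)\ge\ell,\qquad y(t_2)\le0.$$

The function $y(t)-\frac b2(t-t_0)(t_2-t)$ is convex and is nonpositive at $t_0$ and $t_2$. Hence it is nonpositive at $t_1$, which gives

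$$\delta\delta'\ge2\ell/b=\alpha\beta\,a/b. \tag{7}$$

By (6), every slack satisfies

$$s\ge2\alpha\big(\sqrt{a/b}-1\big)\ge\alpha(1-b/a). \tag{8}$$

Under the constant wind, every admissible input gives $\ddot y\ge-a$, so all slacks are nonnegative. Lemma 5(a) then proves Part 1 and the "only if" direction of Part 3.

If a $b$-trajectory with $b\le a$ satisfies $\varphi^{\rm halt}_{\mathcal M}$, then (8) and Lemma 5(a), with $\mu=\alpha$, give $1-b/a<8^{-K}$. This is the lower bound in Part 2.

**From computations to trajectories.** Take a run from Lemma 5(b) with $\varepsilon<\min\{1,\beta/4\}$. By (5) and (6), each triple satisfies

$$\delta\delta'-\alpha\beta\ge(\beta-4\varepsilon)s>0.$$

For this triple, let $b<a$ be the midpoint of $2\ell/(\delta\delta')$ and $a$. Put $\omega=\frac12\big(\frac b2\delta\delta'-\ell\big)>0$, and move along the line according to

$$y(t)=\tfrac b2(t-t_0)(t_2-t)-\omega,\qquad t_0\le t\le t_2.$$

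Extend this motion with constant acceleration $+b$ for a time $(\delta+\delta')/2$ on each side. The extended motion starts and ends at rest. It satisfies

$$y(t_0)=y(t_2)=-\omega,\qquad y(t_1)=\ell+\omega,\qquad |y|\le b(\delta+\delta')^2/8+\omega.$$

As $\varepsilon\to0$, we have $\omega\to0$ and the last bound tends to $H$, uniformly over all triples. For small $\varepsilon$, the motion therefore stays in $\Gamma$, and its three stamps lie in the interiors of the required sets $\mathcal C_m$.

At each rest stamp, place the robot at rest at the center of the prescribed RoI. More than $G_0$ time units separate consecutive pieces, so they can be joined inside $\Gamma$ with acceleration at most $a/2$. We obtain an $a$-trajectory $\overline\chi$ that follows the run.

In the halting case, only finitely many values of $b$ occur. Thus $a^*<a$, and Theorem 1 gives a tube solution. In the recurrent case, the controller $u=\ddot{\overline\chi}-d$ is causal and admissible, and it produces $\overline\chi$ under every disturbance. ∎

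**Corollary 1.** *Fix any robot and workspace that satisfy Assumptions 1 and 2.*

1. *The set of formulas with a tube solution is $\Sigma^0_1$-complete. The set of solvable formulas is $\Sigma^1_1$-hard.*
2. *No decidable set contains the first of these sets and is contained in the second.*
3. *No algorithm can construct from $\varphi$ a TBA, or a finite WTS, that has a satisfying run whenever $\varphi$ has a tube solution, and only if $\varphi$ is solvable.*
4. *Among formulas with a tube solution, the gain $k$ required in (2) has no upper bound computable from the formula.*

*Proof.* By Theorem 1, a tube solution exists exactly when the algorithm there answers "yes" for some rationals $b<b''<a$. This is a $\Sigma^0_1$ condition. The hardness claims and Part 2 follow from Theorem 2 and Proposition 2.

An abstraction as in Part 3, combined with Proposition 1, would contradict Part 2.

Finally, a tube solution of $\varphi^{\rm halt}_{\mathcal M}$ has $a-2\nu\ge(1-8^{-K})a$. Hence

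$$k>(2\widetilde d/a)\,8^K. \tag{9}$$

A computable bound on $k$ would bound $K$ and so decide halting. ∎

**Remark 2.** The halting instances do not require exact timing. In the run constructed above, only finitely many strict comparisons are needed. For small $\varepsilon$, the gaps lie uniformly inside their permitted intervals, and the stamps lie uniformly inside their RoI. Thus, for a sufficiently thin tube, all stamps after the first can be perturbed independently by some fixed positive amount.

**Remark 3.** The threshold $a^*(\varphi)$ does not depend on $a$. By Theorem 1, numerical approximation settles Problem 1 whenever $a\ne a^*(\varphi)$, and only countably many thresholds exist. However, Theorem 2 holds for every positive rational $a$, so under Assumption 2 these exceptional values include all of them.

### 4.4 Robots Without Inertia

Replace (1) by the undisturbed model $\|\dot\chi\|\le1$, $\chi(0)=y_1$. The question is now whether some trajectory satisfies a given formula.

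**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *The question is decidable if $n=1$. It is also decidable if there are at most two RoI and their centers are at rational distance.*
2. *It is $\Sigma^1_1$-hard for a fixed planar workspace with three RoI whose centers are at rational distances.*

*Proof.* **Part 1.** The centers lie on a line. For a run with $r_0=1$, let $[A_l,B_l]$ be the intersection of $\mathcal C_{r_l}$ with that line for $l\ge1$, and let $[A_0,B_0]=\{y_1\}$. We claim that the run can be followed exactly when consecutive RoI are equal or adjacent on the line, and

$$|\tau_l-\tau_{l'}|\ge\operatorname{dist}([A_l,B_l],[A_{l'},B_{l'}])\quad\text{for all }l,l'.$$

Adjacency is automatic for two RoI, and for $n=1$ it is forced by Definition 2. The inequalities are necessary by projection.

For sufficiency, put $z_l=\sup_{l'}(A_{l'}-|\tau_l-\tau_{l'}|)$. Then $z_l\in[A_l,B_l]$ and $|z_{l+1}-z_l|\le\tau_{l+1}-\tau_l$. Linear interpolation gives a trajectory that follows the run.

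A TBA with one clock per RoI and one clock for absolute time checks these conditions. Proposition 1 applies.

**Part 2.** Take $\mathcal X=[-30,30]^2$, $\mathfrak r=1$, and

$$y_1=(12,-5),\quad y_2=(-12,-5),\quad y_3=(0,11),\qquad p_1=p_3=2,\quad p_2=14.$$

The distances between centers are $24$, $20$ and $20$. Let $\alpha=12$, $\beta=10$, $G=30$ and $\theta=10/13$. Assign the RoI $(1,2,3)$ to forward triples and $(3,2,1)$ to backward triples.

Put $e_1=(12,-5)/13$ and $e_3=(0,1)$, so that $e_1+\theta e_3=-y_2/13$. Then

$$e_1^\top z\ge12\ \text{ on }\mathcal C_1,\qquad e_3^\top z\ge10\ \text{ on }\mathcal C_3,\qquad (e_1+\theta e_3)^\top z\le0\ \text{ on }\mathcal C_2.$$

In a triple, let $\delta_i$ be the duration of the leg between RoI 2 and RoI $i$. For either marking, $s=(\delta_1-12)+\theta(\delta_3-10)$. If the robot is at $z\in\mathcal C_2$ at the middle stamp, the speed limit gives $\delta_1\ge12-e_1^\top z$ and $\delta_3\ge10-e_3^\top z$. Hence $s\ge0$. By Lemma 5(a), a trajectory can satisfy $\varphi^{\rm rec}_{\mathcal M}$ only if $\mathcal M$ is recurrent.

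Conversely, take a run from Lemma 5(b). For each triple, define $z$ by

$$e_1^\top z=12-\delta_1+s/2,\qquad e_3^\top z=10-\delta_3+s/2.$$

By (5), $\|z\|=O(\varepsilon)$ and $\|z\|^2=O(\varepsilon s)$, with absolute constants. Direct expansion gives

$$\|z-y_2\|^2=169-3s+O(\varepsilon s),$$

$$\|12e_1-z\|=\delta_1-s/2+O(\varepsilon s),\qquad \|10e_3-z\|=\delta_3-s/2+O(\varepsilon s).$$

For small $\varepsilon$, it follows that $z\in\mathcal C_2$, and that the points $12e_1\in\mathcal C_1$, $z$ and $10e_3\in\mathcal C_3$ can be visited on schedule.

Use the centers at rest stamps, and join successive points by straight segments. Each segment adjacent to a rest stamp has length at most $25$, so it can be traveled in time. Legs between RoI 1 and 2 have second coordinate below $1$ and miss $\mathcal O_3$. Legs between RoI 2 and 3 have first coordinate below $1$ and miss $\mathcal O_1$. The trajectory follows the run, and Proposition 2 completes the proof. ∎

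## 5 Numerical Example

We borrow the workspace $[-5,5]^2$ and the values $p_m=0.7$, $\widetilde u=2.125$, $\widetilde d=0.25$ from the simulation in [1], and apply them to the point mass (1). Take $\mathfrak r=0.2$ and two RoI centered at $(-0.5,0)$ and $(2.375,0)$. Then $a=\ell=15/8$. We may use $\alpha=1$ and $\beta=2$, for which $H=135/64$.

Under the constant wind, (7) reads $\delta\delta'\ge2$. A round trip scheduled with legs of 1 and 2 seconds therefore has delays satisfying $x_0\le(x_1+x_2)/2$.

| Delays $(x_0,x_1,x_2)$ | Slack | $\delta\delta'$ | Possible |
|---|---|---|---|
| $(0,\ 0.1,\ -0.15)$ | $-0.025$ | $1.925$ | no |
| $(0,\ 0.2,\ -0.15)$ | $0.025$ | $1.98$ | no |
| $(0,\ 0.1,\ -0.075)$ | $0.0125$ | $2.0075$ | yes |

The first row violates the averaging inequality, and no positive rescaling makes it possible. The second satisfies that inequality but fails because the hyperbola is curved. Halving its delays gives the third row, which illustrates the scaling in Lemma 5. For this robot, (9) gives $k>\frac4{15}8^K$.

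## 6 Conclusions and Future Research

For a point mass with bounded thrust, the incompleteness of MITL navigation algorithms cannot be removed. With rational data, two RoI at rational distance and room for a run-up make the existence of a tube controller undecidable. The tube controller itself gives up arbitrarily little thrust against any causal controller, and the thrust threshold of a task is computable when finite.

These results concern MITL over timed runs. Future work could treat its continuous-time semantics, and could determine for which non-affine robots of [1] tube controllers retain the near-optimality shown in Theorem 1.
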